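# The Minimax Cost of Action-Independent Composite Anonymous Delay in Stochastic Submodular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of composite anonymous delay in stochastic monotone submodular bandits when the delay does not depend on the actions. Consider $n$ base arms, cardinality constraint $k$, horizon $T$, and a delay whose upper tail bound has mean $\nu$. Pedramfar and Aggarwal bounded the delay term of the $(1-1/e)$-regret by $O(kn^{2/3}T^{1/3}\nu)$ and asked for a matching lower bound. Let $n\ge k^3$ and $\nu\ge k^2$, and let $k$ be at least logarithmic in $nT$. We show that the minimax regret is
$$\tilde\Theta\big(\min\{T,\;k^{1/3}n^{2/3}T^{1/3}\nu^{2/3}\}\big)$$
for horizons up to about $nk^2\nu$. For longer horizons it is $\tilde O(nk^3)$, with no dependence on $\nu$. The lower bound holds for every algorithm, even with noiseless rewards and a deterministic delay sequence. The upper bounds are attained in polynomial time.

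**Impact Statement.** In applications such as advertising, rewards arrive late and are seen only in aggregate. Our results say how long a campaign must run before learning is possible under such feedback, and after what time the delay can be paid off entirely.

## I. Introduction

In a stochastic combinatorial multi-armed bandit, an agent repeatedly selects at most $k$ of $n$ base arms and receives one random reward for the whole set. When the mean reward is monotone and submodular, the usual benchmark is $1-1/e$ times the optimum, which the offline greedy algorithm guarantees [2]. With immediate feedback, the explore-then-commit bound of [4] has been improved several times [5]–[7], most recently to $O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$.

Pedramfar and Aggarwal [1] introduced this problem with composite anonymous feedback. Each reward is spread over later rounds, and the agent sees only the total arriving in each round. Their stochastic model has two distinctive features. The delay distribution may change over time, and it is controlled only through the mean $\nu$ of an *upper tail bound*. For delay independent of the actions, they proved the regret bound
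$$\tilde O\big(kn^{1/3}T^{2/3}+kn^{2/3}T^{1/3}\nu\big).\tag{1}$$
They conjectured that it is optimal for algorithms whose running time is not exponential in $k$, and left a lower bound open. We know of no later work on the delay term.

Our contributions are as follows.

**1.** We prove a lower bound $\tilde\Omega(\min\{T,(n^2k\nu^2T)^{1/3}\})$ for horizons up to about $nk^2\nu$. It concerns the $(1-1/e)$-regret itself, rather than the larger robust greedy regret of [8].

**2.** We give an algorithm whose delay term matches this bound up to logarithms, and whose other term matches the delay-free bound of [7]. In particular, for large delays the horizon needed to learn is $\tilde\Theta(n\sqrt k\,\nu)$.

**3.** We show that the range of the lower bound cannot be extended by more than logarithmic factors when the delay is large. Beyond it, an algorithm that does not know $\nu$ has regret $\tilde O(nk^3)$. Hence the conjecture of [1] fails for the $(1-1/e)$-regret.

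**4.** We show that, for normalized rewards, stochastic independent delay can be polynomially *more* costly than bounded adversarial delay of the same size.

On the technical side, the rate comes from the following trade-off. In our instance the agent loses about $s/k$ per round until it finds a constant fraction of $s$ key arms. These are hidden among about $n$ candidates, and finding them takes about $n$ measurements. They are visible only in sets that contain $O(s)$ candidates, have constant reward, and incur constant regret. The value of such a set varies by about $\sqrt s/k$, while the delay blurs an average over $L$ rounds by about $\nu/L$. One measurement therefore costs $k\nu/\sqrt s$. Balancing $nk\nu/\sqrt s$ against $sT/k$ gives $(n^2k\nu^2T)^{1/3}$. Appendix A credits the earlier ideas used in the proofs.

## II. Problem Statement

Let $\Omega$ be a set of $n$ base arms and let $f:2^\Omega\to[0,1]$ be monotone and submodular. Write $f(a\mid S)=f(S\cup\{a\})-f(S)$. In round $t$ the agent plays a set $S_t$ with $|S_t|\le k$. This produces a reward $F_t\in[0,1]$ with conditional mean $f(S_t)$. The agent observes only
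$$X_t=\sum_{i\le t}F_i\,\Delta_i(t-i),$$
where each $\Delta_i$ is a probability distribution on the non-negative integers. With $S^*$ a best feasible set, the regret is
$$\mathcal R=\sum_{t=1}^T\big((1-1/e)f(S^*)-f(S_t)\big).$$
Its terms may be negative.

Under *stochastic independent delay*, the $\Delta_t$ are independent random distributions. They are also independent of the reward noise and of the agent's random seed. We read independence as mutual independence, as in [1, Lemma 6]. A distribution $\tau$ is an *upper tail bound* if
$$\mathbb E\,\Delta_t(\{x\ge j\})\le\tau(\{x\ge j\})\qquad\text{for all }t,j.$$
Let $\mathcal R^*$ be the minimax expected regret over all environments that have an upper tail bound with $\mathbb E(\tau)\le\nu$. The agent knows $n,k,T$ and $\nu$ unless we say otherwise.

Throughout, $k\ge8$, $\nu\ge1$ and $\ell=\log(nT)$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\ell$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

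## III. Regret Analysis with Independent Delay

**Theorem 1 (Lower Bound).** *Suppose that $n\ge k^3$, $k\ge C\ell$ and $T\le c\,nk^2\nu/\ell^{9/2}$. Then*
$$\mathcal R^*\ge c\min\big\{T,\;(n^2k\nu^2T)^{1/3}/\ell^2\big\}.$$
*This holds even if $F_t=f(S_t)$, $f(\emptyset)=0$, and the delay sequence is deterministic.*

*Proof.* The full argument is in Appendices B–D. We build a function with key arms as described in the introduction. Since the regret is signed, an agent that finds the key arms could recoup its losses. We prevent this by hiding the optimum behind a second layer, so that no round gains more than $O(s/k)$.

The delay reveals the total reward of each dyadic interval $I$ only up to relative noise of order $\nu/(|I|\log T)$. Such an observation can be simulated by making an exact linear query with small probability and no query otherwise. A Gaussian change of measure then shows that $\tilde\Omega(n)$ queries are needed. ∎

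The algorithm has a padding parameter $s\ge0$. Put $p=s/n$, let $R$ contain each arm independently with probability $p$, and define
$$\tilde f(S)=\mathbb E f(S\cup R),\qquad g_a=\tilde f(a\mid S),\qquad \bar g_a=\min\{g_a,7/k\}.$$
The function $\tilde f$ is monotone and submodular. To *play $S$ padded* means to draw a fresh $R$, and play $S\cup R$ if $|R|\le4s$ and $S$ otherwise.

> **Algorithm 1: Multi-precision greedy, MPG$(u)$**
>
> 1. Set $S=\emptyset$, $J=\lceil\log_2(100k/\max\{s,1\})\rceil$ and $K=8000(J+2)$.
> 2. For $r=k,k-1,\dots,4s+1$:
>    - For $j=0,1,\dots,J$, in this order:
>      - Set $\beta_j=2^{-j}u/k$ and $q_j=2^{-j}K/r$.
>      - Draw a fresh pool $P_j$ containing each arm independently, with odds $\mathbb P(a\in P_j)/\mathbb P(a\notin P_j)\ge q_j$.
>      - Compute for each $a\in P_j$ a score in $[\bar g_a-\beta_j,\bar g_a]$.
>    - Add to $S$ the arm with the largest score over all levels, if that score is positive.
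> 3. Return $S$.

The full algorithm searches for a scale $u$ comparable to $f(S^*)$. It then runs MPG$(u)$ and plays the output, padded, in all remaining rounds. Appendices E and F specify the search, the pools and the scores.

**Theorem 2 (Matching Upper Bound).** *If $n\ge k^2$, a polynomial-time algorithm achieves*
$$\mathbb E(\mathcal R)=\tilde O\big((nk)^{1/3}T^{2/3}+(n^2k\nu^2T)^{1/3}\big).$$

*Proof.* The details are in Appendix F. There are two ingredients. First, finer precision is used on proportionally smaller pools, so all levels have the same delay cost. The loss from subsampling is repaid because the algorithm sometimes selects an arm of the optimal set. Second, $s$ marginal gains can be estimated at only $\tilde O(\sqrt s)$ times the delay cost of one. This step uses a random order of play, and so relies on the delay being independent of the actions. ∎

**Theorem 3 (Long Horizons).** *If $n\ge k^2$, a polynomial-time algorithm that does not know $\nu$ achieves $\mathbb E(\mathcal R)=\tilde O(nk^3)$ whenever $T\ge\ell^Cnk^2\nu$.*

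*Proof.* With $s=0$, the output beats the benchmark by $f(S^*)/(10k)$ per round in expectation. This pays for the delay; see Appendix F. ∎

The first term of Theorem 2 is at most the second exactly when $T\le n\nu^2$. This gives our main conclusion.

**Corollary 1.** *Assume the hypotheses of Theorem 1 and $T\le n\nu^2$. The latter is automatic if $\nu\ge k^2$. Then*
$$\mathcal R^*=\tilde\Theta\big(\min\{T,(n^2k\nu^2T)^{1/3}\}\big).$$

For $\nu\ge k^2$, $n\ge k^3$ and $k\ge C\ell$, we obtain three regimes. The thresholds are stated up to logarithms.

| Horizon | Minimax regret |
|---|---|
| $T\le n\sqrt k\,\nu$ | $\tilde\Theta(T)$ |
| $n\sqrt k\,\nu\le T\le nk^2\nu$ | $\tilde\Theta(k^{1/3}n^{2/3}T^{1/3}\nu^{2/3})$ |
| $T\ge nk^2\nu$ | $\tilde O(nk^3)$ |

*Remark 1.* The product of the two terms in (1) is $nk^2\nu T$. So whenever (1) is below $T/\ell^C$, Theorem 3 applies and the delay term can be removed altogether. The factor $n^{2/3}T^{1/3}$ of [1] does occur in the true rate, but at shorter horizons and with smaller powers of $k$ and $\nu$.

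## IV. Beyond Independent Delay

Independent delay is a special case of the conditionally independent delay of [1], so Theorem 1 applies to that model too. The third model of [1] behaves differently. There an adaptive adversary chooses each $\Delta_t$, subject only to its support lying in $\{0,\dots,d\}$.

**Theorem 4 (Bounded Adversarial Delay).** *If $n\ge k^2$, $f(\emptyset)=0$ and $d$ is known, a polynomial-time algorithm achieves*
$$\mathbb E(\mathcal R)=\tilde O\big(\min\{(nk)^{1/3}T^{2/3},nk^3\}+nd\big).$$

The proof is in Appendix F. To compare the models, take $d=\nu\ge k^3$ and $T\approx n\sqrt k\,\nu$. Bounded adversarial delay then allows regret $\tilde O(T/\sqrt k)$, whereas independent delay forces $\tilde\Omega(T)$.

## V. Conclusion

We identified, up to logarithms, the cost of action-independent composite anonymous delay jointly in $n,k,\nu$ and $T$, together with the horizon at which it can be paid off. The lower bound requires $n\ge k^3$ and $k\ge C\ell$. We do not claim that the delay-free terms in our upper bounds are optimal. We also do not address the conjecture of [1] for the robust greedy regret of [8].

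## References

[1] M. Pedramfar and V. Aggarwal, "Stochastic submodular bandits with delayed composite anonymous bandit feedback," *IEEE Trans. Artificial Intelligence*, 2025. arXiv:2303.13604.

[2] G. Nemhauser, L. Wolsey and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Programming*, 1978.

[3] G. Nemhauser and L. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[4] G. Nie, M. Agarwal, A. Umrawal, V. Aggarwal and C. Quinn, "An explore-then-commit algorithm for submodular maximization under full-bandit feedback," *UAI*, 2022.

[5] F. Fourati, C. Quinn, M.-S. Alouini and V. Aggarwal, "Combinatorial stochastic-greedy bandit," *AAAI*, 2024.

[6] I. Nikolaou and E. Terzi, "Efficient online submodular maximization with bandit feedback," arXiv:2611.11808, 2026.

[7] C. Quinn and V. Aggarwal, "Approximation regret for combinatorial bandits via feasible linearizations," arXiv:2612.26992, 2026.

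[8] A. Tajdini, L. Jain and K. Jamieson, "Nearly minimax optimal submodular maximization with bandit feedback," *NeurIPS*, 2024.

[9] B. Peng and A. Rubinstein, "A near linear query lower bound for submodular maximization," *ICML*, 2025.

[10] E. Price and D. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013.

[11] U. Feige and M. Tennenholtz, "Optimization with uniform size queries," *Algorithmica*, 2017.

[12] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause, "Lazier than lazy greedy," *AAAI*, 2015.

[13] G. Pisier, "Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert," *Ann. Sci. ENS*, 1980.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[15] C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder, "Bandits with delayed, aggregated anonymous feedback," *ICML*, 2018.

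[16] N. Cesa-Bianchi, C. Gentile and Y. Mansour, "Nonstochastic bandits with composite anonymous feedback," *COLT*, 2018.

[17] S. Wang, H. Wang and L. Huang, "Adaptive algorithms for multi-armed bandit with composite and anonymous feedback," *AAAI*, 2021.

[18] Z. Wan, X. Sun and J. Zhang, "Bounded memory adversarial bandits with composite anonymous delayed feedback," arXiv:2204.12764, 2022.

[19] O. Dekel, J. Ding, T. Koren and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *STOC*, 2014.

## Appendix A. Other Related Works

### A. Combinatorial Submodular Bandits

Without delay, Nikolaou and Terzi [6] obtain regret $\tilde O(k\sqrt{nT})$ from exact values of adversarial rewards. Quinn and Aggarwal [7] obtain $O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$ from noisy values. Both use the gap between $1-(1-1/k)^k$ and $1-1/e$, as does Theorem 3. Even if these bounds transferred to our model at a price of $\nu$ rounds per observation, they would be trivial until $T\approx nk\nu$. In the middle regime they would exceed our rate by a factor $(T/(n\nu))^{1/3}$.

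The closest regret lower bound is that of Tajdini, Jain and Jamieson [8]. It has no delay, and it does not imply a bound on the $(1-1/e)$-regret. The idea that only small, costly sets are informative appears there and in [11]. Our inner hiding layer is a continuous form of the function of Nemhauser and Wolsey [3]. Concealing planted elements in random background weights follows [9] and [10].

Algorithm 1 extends stochastic greedy [12], which was brought to bandits in [5]. The benefit of holding part of the optimum is familiar from partial enumeration [2]. Lemma 6 isolates a linear Fourier part by a signed combination of noise operators, an idea of Pisier [13].

### B. Bandits With Delayed Rewards

Aggregated anonymous feedback was introduced in [15]. Composite feedback was studied in [16] and [17]. Wan, Sun and Zhang [18] prove a $T^{2/3}$ lower bound for adversarial losses and a delay that reacts to the agent, using the multi-scale random walk of [19]. Our dyadic construction is inspired by that walk. Here the noise is produced by the delay alone, and the delay is fixed in advance.

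## Appendix B. The Hard Reward Function

**Constants.** Fix a $C^2$ function $\psi\ge0$ that is not identically zero, vanishes outside $[1/4,1/2]$, and satisfies
$$|\psi(y)|,\ |\psi'(y)|,\ |\psi''(y)|\le e^{-y}/10.$$
Put $\kappa=\int e^y\psi(y)\,dy\in(0,1/40]$, $b=\kappa/36$ and $M=12/b$. For an integer $1\le s\le k/24$, let
$$\sigma=s/k,\quad\delta=b\sigma,\quad\alpha=1-\sigma,\quad\alpha'=\alpha-\delta,\quad\lambda=1-\delta.$$
Define
$$\gamma(y)=e^{-y}\Big(1-\sigma\int_0^ye^r\psi'(r)\,dr\Big).$$
Then $\gamma'=-\gamma-\sigma\psi'$. Each of $\gamma$, $\gamma+\sigma\psi$, $-\gamma'$ and $\gamma''$ is within $\sigma e^{-y}$ of $e^{-y}$. Integration by parts gives $\gamma(y)=(1+\kappa\sigma)e^{-y}$ for $y\ge1/2$.

**Hidden data.** Split $\Omega$ into known parts $V$ and $W$ with $|W|=\lfloor n/2\rfloor$. The hidden data are sets $H\subset U\subset V$ with $|H|=k-s$ and $|U|=k^2$, and weights $w\in\mathbb R^W$. Write $w(S)=\sum_{a\in S}w_a$. Call $w$ *admissible* if:

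- $0\le w_a\le1-b$ for all $a$;
- $w(S)\le s$ for all $S\subseteq W$ with $|S|<Ms$;
- some $A\subseteq W$ has $|A|\le s$ and $w(A)\ge(1-3b)s$.

In this appendix $w$ is admissible.

**The function.** For $S\subseteq\Omega$, define the non-negative additive quantities
$$m=\frac{|S\cap U|}k,\quad h=\frac{|S\cap H|}k,\quad u=\frac{w(S\cap W)}k,\quad q=\frac{|S\cap(V\setminus U)|+(1-b)|S\cap W|}k-u.$$
Let $\varphi(r)=\alpha-r$ for $r\le\delta$, and $\varphi(r)=\alpha'e^{-(r-\delta)/\alpha'}$ for $r\ge\delta$. With $\zeta=(h-\delta)_+$, set
$$x=\alpha-(1-\zeta/\alpha')\,\varphi(m-\zeta)\in[0,\alpha].$$
Next put
$$z=x+u+q,\quad\xi=(x+u-\delta)_+,\quad y=z-\xi,\quad\xi_0=(x-\delta)_+,\quad y_0=z-\xi_0,$$
$$G_1=(1-\lambda\xi)\gamma(y)+(\sigma-u)\psi(y),\qquad G_2=\alpha^2(\alpha-\xi_0)e^{-y_0/\alpha}.$$
Finally,
$$f(S)=1-\omega G_1-(1-\omega)G_2,\qquad\omega=\Big(1-\frac{|S\cap W|}{Ms}\Big)_+.$$
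The function $G_1$ is used only when $\omega>0$, and then $u\le\sigma$.

**Lemma 1.** *The function $f$ is monotone and submodular on $2^\Omega$, with $f(\emptyset)=0$ and $f\le1$.*

*Proof.* Call a continuous, piecewise smooth function $\Phi$ on a box *diminishing* if its right partial derivatives are non-negative and non-increasing in every variable. Its increment $\Phi(\mathbf z+\mathbf d)-\Phi(\mathbf z)$ is then non-decreasing in $\mathbf d\ge0$ and non-increasing in $\mathbf z$. Hence a diminishing function of monotone submodular arguments is monotone and submodular.

*Step 1: the function $x$.* In the variables $(h,m-h)$, the partial derivatives of $x$ are
$$-\varphi'(m-\zeta)\qquad\text{and}\qquad-(1-\zeta/\alpha')\varphi'(m-\zeta).$$
For $h>\delta$ the first formula uses $\varphi/\alpha'=-\varphi'$ on $[\delta,\infty)$. The function $\varphi$ is convex and decreasing, and both $\zeta$ and $m-\zeta$ are non-decreasing. So $x$ is monotone and submodular.

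*Step 2: $f_1=1-G_1$ is diminishing in $(x,u,q)\in[0,\alpha]\times[0,\sigma]\times[0,\infty)$.* Let
$$P=-(1-\lambda\xi)\gamma'(y)-(\sigma-u)\psi'(y).$$
Then
$$\partial_qf_1=P,\qquad\partial_xf_1=\begin{cases}P&x+u<\delta,\\ \lambda\gamma(y)&x+u\ge\delta,\end{cases}\qquad\partial_uf_1=\partial_xf_1+\psi(y).$$
Since $1-\lambda\xi\ge(\alpha-\xi_0)+(\sigma-u)$, the bounds on $\gamma$ and $\psi$ give
$$\min\{G_1,\;P,\;-\partial_yP\}\ge\alpha(\alpha-\xi_0)e^{-y}\ge0.\tag{2}$$
Thus all first derivatives are non-negative. We check that they are non-increasing.

- If $x+u<\delta$, every second derivative equals $\partial_yP\le-\alpha^2e^{-y}$ plus at most two copies of $\psi'(y)$. It is therefore negative.
- If $x+u>\delta$, then $y=q+\delta$. Every second derivative is one of $\partial_yP$, $\lambda\gamma'$, $\lambda\gamma'+\psi'$ and $0$, and all are non-positive.
- At $x+u=\delta$, the function $P$ is continuous and equals $\gamma+u\psi'\ge\lambda\gamma$. So $\partial_xf_1$ and $\partial_uf_1$ can only jump down.

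*Step 3: the function $f_2=1-G_2$.* For all $u\ge0$,
$$\partial_qf_2=\partial_uf_2=\alpha(\alpha-\xi_0)e^{-y_0/\alpha}\le\alpha^2e^{-y_0/\alpha}=\partial_xf_2.$$
As $\xi_0$ and $y_0$ are non-decreasing, $f_2$ is diminishing. By $y_0\ge y$, (2), and $\lambda\gamma\ge\alpha^2e^{-y}$, each partial derivative of $f_2$ is at most that of $f_1$. Also $G_2\le G_1$. Thus $f_2-f_1$ is non-negative and non-increasing on the sets with $\omega>0$.

*Step 4: the mixture.* For $a\notin S$, write $\omega'=\omega(S\cup\{a\})$. Omitting terms with zero coefficient,
$$f(a\mid S)=\omega'f_1(a\mid S)+(1-\omega')f_2(a\mid S)+(\omega-\omega')(f_2-f_1)(S).$$
All terms are non-negative. As $S$ grows, neither marginal increases, and weight moves from the larger marginal to the smaller one. The last term is a product of non-negative non-increasing factors, because $\omega$ is convex in $|S\cap W|$. Hence $f$ is monotone and submodular. Finally, $f(\emptyset)=1-\gamma(0)=0$ and $G_1,G_2\ge0$. ∎

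Put
$$\bar z(S)=\frac{|S\cap V|+(1-b)|S\cap W|}k.$$
Call a feasible set *short* if $\bar z\le1/2$. Call it *blind* if $m\le\delta$ and either $\omega=0$ or $m+u\le\delta$.

For a blind set we have $x=m$ and $z=\bar z$. Hence
$$f(S)=f^\circ(S)+\langle\mathbf v(S),w\rangle,\tag{3}$$
where
$$f^\circ=1-\omega\big(\gamma(\bar z)+\sigma\psi(\bar z)\big)-(1-\omega)\alpha^3e^{-\bar z/\alpha},\qquad\mathbf v(S)=\frac{\omega\psi(\bar z)}k\mathbf 1_{S\cap W}.$$
Neither $f^\circ$ nor $\mathbf v$ involves the hidden data. The following facts hold for every feasible set, directly from these formulas.

- (F1) $f^\circ\ge0$, and $f^\circ\ge1-(1+\sigma)e^{-1/4}\ge1/6$ if $\bar z\ge1/4$.
- (F2) $\mathbf v\ge0$, $\|\mathbf v\|_2\le\sqrt{Ms}/(10k)$, and $\mathbf v=0$ unless $1/4\le\bar z\le1/2$.

**Lemma 2.** *The one-round regret of a feasible set is at least*

*(a) $-5\sigma$, if $h\le\delta$;*

*(b) $6\delta$, if the set is blind;*

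*(c) $1/10$, if the set is blind and short.*

*Proof.* The feasible set $H\cup A$ has $x=\alpha$ and $u\ge\sigma-3\delta$. So it has $1-\lambda\xi\le5\delta$ and $G_2\le G_1\le6\delta$. Therefore $f(S^*)\ge1-6\delta$, and the regret of any $S$ is at least $1-f(S)-1/e-6\delta$.

(a) Here $\alpha-\xi_0\ge\alpha-x=\varphi(m)\ge\alpha'e^{-m/\alpha'}$ and $y_0\le1-m+\delta$. Thus
$$1-f\ge G_2\ge\alpha'^3e^{-(1+\delta)/\alpha'}\ge(1-10\sigma)/e\ge1/e-4\sigma,$$
and $6\delta\le\sigma$.

(b) A blind set satisfies
$$1-f\ge\omega\gamma(\bar z)+(1-\omega)(1-5\sigma)e^{-\bar z}.\tag{4}$$
Let $\epsilon=6\sigma(1-\omega)\le1/4$. Since $|S\cap W|\ge Ms(1-\omega)$, feasibility gives $\bar z\le1-2\epsilon$. The right side of (4) decreases in $\bar z$, and $1-2\epsilon\ge1/2$. Hence
$$1-f\ge e^{2\epsilon-1}(1+\kappa\sigma)(1-\epsilon)\ge(1+\kappa\sigma)/e.$$
The claim follows from $\kappa\sigma=36\delta$.

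(c) By (4), $1-f\ge(1-5\sigma)e^{-1/2}\ge0.48$. ∎

## Appendix C. The Hard Delay Sequence

Let $\mu=\nu/(2+2\log T)$. By an *interval* we mean a set $\{(i-1)2^j+1,\dots,i2^j\}$ with $i\ge1$, $j\ge0$ and $2^j\ge\mu$. For each interval $I$, put $\theta_I=\mu/|I|$ and draw $\rho_I$ uniformly from $[\theta_I/2,\theta_I]$, independently.

For $t\le T$, let $I_1\subset I_2\subset\cdots$ be the intervals containing $t$, and set $\rho_{I_0}=1$. The distribution $\Delta_t$ sends the fraction $\rho_{I_{i-1}}-\rho_{I_i}\ge0$ of the reward to round $\min\{\max I_i,T+1\}$. Rounds after $T$ have no delay.

**Lemma 3.** *Every realization of this sequence has an upper tail bound of mean at most $\nu$. For $t\le T$, the observation $X_t$ is a fixed function of the numbers*
$$Y_I=(1-\rho_I)R_I,\qquad R_I=\sum_{i\in I}F_i,$$
*over the intervals that end by round $t$.*

*Proof.* No delay exceeds $T$. Let $x\ge2\mu$ be an integer and choose $j$ with $2^j\le x<2^{j+1}$. Mass delayed by at least $x$ leaves the interval of length $2^j$ in which it started. So it is at most $\mu/2^j\le2\mu/x$. The tail $\min\{1,2\mu/x\}$ for $1\le x\le T$ thus defines an upper tail bound, with mean at most $2\mu(1+\log T)=\nu$.

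A minimal interval $I$ contributes $Y_I$ to the observation in its last round. Any other interval, with halves $I'$ and $I''$, contributes
$$(\rho_{I'}-\rho_I)R_{I'}+(\rho_{I''}-\rho_I)R_{I''}=Y_I-Y_{I'}-Y_{I''}.\qquad∎$$

## Appendix D. Proof of Theorem 1

For a small absolute constant $c_1$, take
$$s=\big\lfloor\min\{k/24,\;c_1(nk^2\nu/T)^{2/3}/\ell^2\}\big\rfloor,\qquad N=\lceil60\sigma T\rceil.$$
Choosing first $c_1$ and then the constants of the theorem, we can ensure
$$s\ge C\ell,\qquad N\sqrt s\,\ell^3\le c\,nk\nu\tag{5}$$
for any prescribed $C$ and $c$.

**The prior.** Draw $U$ uniformly, and then $H\subset U$ uniformly. Let the key set $A\subseteq W$ contain each arm independently with probability $\pi=(1-b/2)s/|W|$. With $\eta=b/(6M)$, $\varsigma^2=\eta^2/(10\ell)$, and independent standard Gaussians $Z_a$, put
$$w_a=\eta+(1-b-2\eta)\mathbf 1_A(a)+\varsigma Z_a.$$
Let $\mathcal E$ be the event that $(1-b)s\le|A|\le s$ and $|\varsigma Z_a|\le\eta$ for all $a$. Chernoff and Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le1/n$.

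On $\mathcal E$, any collection of fewer than $Ms$ arms outside $A$ weighs at most $2\eta Ms=bs/3$. Arms in $A$ have weights in $[1-2b,1-b]$. So $w$ is admissible, and we use the function of Appendix B with noiseless rewards. Off $\mathcal E$ we use $f\equiv0$. The delay is drawn independently as in Appendix C.

It suffices to bound the average regret of a deterministic agent. Averaging then gives, for each randomized agent, one function and one deterministic delay sequence with at least that regret.

**The reference game.** In this game, the reward of *every* set is given by the right side of (3), for every $w$. We extend the agent arbitrarily to all real observations. The game stops after round $T$ or after the $N$-th short set, whichever comes first.

Its transcript $\mathcal T$ is the list of the $Y_I$ for completed intervals, ordered by endpoint and then by length. By Lemma 3, $\mathcal T$ determines the sets played. A *hit* is a played set with $|S\cap W|<Ms$ and $|S\cap A|>bs/3$.

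**Lemma 4.** *In the reference game, a hit occurs with probability at most $b/2$.*

*Proof.* Let $\mathbb P_{A_0}$ be the law of $\mathcal T$ given $A=A_0$. Fix $A_0$, and let $\mathbf m$ be the corresponding mean of $w$.

*Step 1: simulation with few queries.* We build a simulator that accesses $w$ only through exact linear queries. Let $\Pi$ be the orthogonal projection onto the span of its past queries. At the end of an interval $I$ we have $R_I=r+\langle\mathbf v,w\rangle$, where $r=\sum_{t\in I}f^\circ(S_t)$ and $\mathbf v=\sum_{t\in I}\mathbf v(S_t)$ are known.

If $\mathbf v=0$, the simulator samples $Y_I$ directly. Otherwise $r>0$, and it computes
$$\hat R=r+\langle\mathbf v,\mathbf m+\Pi(w-\mathbf m)\rangle,\quad R_-=\max\{r,\hat R-2\|\mathbf v\|_2\},\quad R_+=R_-+4\|\mathbf v\|_2.$$
For every $R\in[R_-,R_+]$, the law of $(1-\rho_I)R$ has density at least $2/(\theta_IR_+)$ on $[(1-\theta_I)R_+,(1-\theta_I/2)R_-]$. This law can therefore be written as $(1-p_I)Q+p_IQ_R$, where $p_I$ and $Q$ do not depend on $R$, and
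$$p_I\le\frac{2(R_+-R_-)}{\theta_IR_+}\le\frac{8\|\mathbf v\|_2}{\theta_Ir}.$$
With probability $1-p_I$, the simulator samples from $Q$. Otherwise it queries $\langle\mathbf v,w\rangle$ and samples from $Q_{R_I}$, or outputs $0$ if $R_I\notin[R_-,R_+]$.

Suppose $I$ has $N_I$ short rounds, of which $N_I'$ have $\mathbf v(S_t)\ne0$. By (F1) and (F2),
$$r\ge\frac{N_I'+|I|-N_I}6,\qquad\|\mathbf v\|_2\le\frac{N_I'\sqrt{Ms}}{10k}.$$
Since $N_I'/(N_I'+|I|-N_I)\le N_I/|I|$, we get $p_I\le5N_I\sqrt{Ms}/(k\mu)$. Each round lies in at most $1+\log_2T$ completed intervals. The expected number of queries is therefore at most
$$\mathsf Q=CN\sqrt s\,\ell^2/(k\nu).$$

*Step 2: accuracy.* Run this same simulator with $w$ drawn given $A=A_0$, or given $A=A_0\cup\{a\}$. Its decisions depend on $w$ only through past queries. So, given its history, the component of $w$ orthogonal to those queries keeps its prior Gaussian law.

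In both cases $R_I-\hat R$ is thus conditionally Gaussian. Its mean is at most $\|\mathbf v\|_2$ in absolute value, and its standard deviation is at most $\varsigma\|\mathbf v\|_2$. Moreover, $R_I\ge r$ whenever $w\ge0$. A union bound over the arms and the at most $2T$ intervals shows that every $R_I$ lies in its window $[R_-,R_+]$, except with probability $n^{-2}$.

The simulation is exact until a window is missed. Its output is therefore within total variation distance $n^{-2}$ of the reference transcript.

*Step 3: change of measure.* A query outside the current span reveals $\langle\mathbf e,w\rangle$ for one new unit vector $\mathbf e$, orthogonal to the earlier queries. It adds at most $\mathbf e_a^2/(2\varsigma^2)$ to the KL divergence of the simulated run under $A_0$ from that under $A_0\cup\{a\}$.

The expectations in the chain rule are all taken under $A_0$. So these divergences sum over $a$ to at most $\mathsf Q/(2\varsigma^2)$. Pinsker's inequality, Cauchy–Schwarz and (5) give
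$$\frac1{|W|}\sum_{a\in W\setminus A_0}\mathrm{TV}(\mathbb P_{A_0},\mathbb P_{A_0\cup\{a\}})\le\sqrt{\frac{\mathsf Q}{4\varsigma^2|W|}}+\frac2{n^2}\le\frac{b^2}{100}.\tag{6}$$

*Step 4: mutual information.* The bits $\mathbf 1_A(a)$ are independent, so
$$\mathbb I(A;\mathcal T)\le\sum_a\mathbb I\big(\mathbf 1_A(a);\mathcal T\mid A\setminus\{a\}\big).$$
A binary-input channel can be simulated from an erasure channel that reveals the input with probability equal to the total variation distance between its two output laws. So each term is at most $\pi\log(e/\pi)$ times the expected distance.

For $a\notin A_0$ we have $\mathbb P(A\setminus\{a\}=A_0)=\mathbb P(A=A_0)/(1-\pi)$. Hence (6) yields
$$\mathbb I(A;\mathcal T)\le\frac{b^2}{50}\,s\log n.$$

If $A$ were independent of $\mathcal T$, a hit would have probability at most
$$T(3eM\pi/b)^{bs/3}\le n^{-bs/12}.$$
Here we used $\pi\le n^{-2/3}$, $s\ge C\ell$, and that $n$ exceeds a large constant. Data processing for the indicator of a hit now gives
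$$\mathbb P(\text{hit})\le\frac{\mathbb I(A;\mathcal T)+\log2}{(bs/12)\log n}\le\frac b2.\qquad∎$$

**Completing the proof.** The reference game is independent of $U$. A fixed feasible set meets $U$ in at least $i$ arms with probability at most $\binom ki(k^2/|V|)^i\le2^i/i!$. So, except with probability $1/n$, all sets played in it satisfy $|S\cap U|\le bs/3$.

Similarly, consider the real game with $x$ replaced by $\alpha-\varphi(m)$. Given $U$, it is independent of $H$. It agrees with the real game until a set with $h>\delta$ is played. A fixed feasible set meets $H$ in at least $i$ arms with probability at most $1/i!$. So, except with probability $O(1/n)$, the event $\mathcal E$ holds and all $T$ rounds of the real game have $h\le\delta$. Then $\mathcal R\ge-5\sigma T$ by Lemma 2(a).

Suppose these events hold and there is no hit. Every set played in the reference game has $m\le\delta/3$, and has $u\le2\delta/3$ if $\omega>0$. So all these sets are blind, and the two games agree until the reference game stops.

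- If it lasts $T$ rounds, then $\mathcal R\ge6\delta T$ by Lemma 2(b).
- Otherwise $N$ blind short sets were played, and $\mathcal R\ge N/10-5\sigma T\ge6\delta T$.

By Lemma 4 and $\delta\ge1/k\ge n^{-1/3}$,
$$\mathbb E(\mathcal R)\ge6\delta T-\frac b2(6\delta+5\sigma)T-O(T/n)\ge3\delta T=3b\,\frac{sT}k.$$
Substituting the value of $s$ proves Theorem 1. ∎

## Appendix E. Lemmas Used in the Upper Bounds

The local notation of Appendices B–D is no longer in use. Let $v=f(S^*)$. We may assume $n,\nu\le T$ and $v\ge1/T$, since otherwise the claimed bounds are trivial or vacuous.

A quantity is *negligible* if it is at most $(nT)^{-C_0}$, where $C_0$ can be made as large as needed by increasing the algorithm's constants. For the analysis, we let exploration run to completion even if it passes round $T$. Its length is polynomial in $nT$, so union bounds preserve negligibility.

A *block* is a run of consecutive rounds whose actions are drawn independently from one distribution. Define the backlogs
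$$C_t=\sum_{i\le t}\Delta_i(\{x>t-i\}),\qquad C_t'=\sum_{i\le t}F_i\,\Delta_i(\{x>t-i\})\le C_t.$$
Over rounds $t+1,\dots,t'$, the observed total minus the reward total equals $C_t'-C_{t'}'$.

**Lemma 5.** *For each $t$, except with negligible probability,*
$$C_t\le D:=2\nu+C\ell\qquad\text{and}\qquad C_t'\le2v\nu+C\ell.$$
*If $v\le24u$ and $\beta\le u$, one block of length $\tilde O(u\nu/\beta+u/\beta^2)$ estimates the mean reward of its distribution within $\beta$, except with negligible probability.*

*Proof.* The $i$-th terms of the two sums lie in $[0,1]$. Their conditional means given the earlier rounds are at most $\tau(\{x>t-i\})$ and $v\,\tau(\{x>t-i\})$ respectively. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{C_t}\le e^{2\nu}$ and $\mathbb Ee^{C_t'}\le e^{2v\nu}$. Markov's inequality gives the first claim.

Rewards have variance at most $v$. By Bernstein's inequality, the average observation over $L$ rounds thus has error $O\big((v\nu+\ell)/L+\sqrt{v\ell/L}\big)$. ∎

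**Lemma 6 (Group Estimation).** *Let $C\ell\le s\le k/100$, $|S|\le k-4s$, $v/24\le u\le1$ and $(nT)^{-3}\le\beta\le u/k$. Let $B$ contain each arm independently with probability $2p$. Using $\tilde O(s)$ blocks of total length*
$$\tilde O\big(\sqrt s\,\nu/\beta+u/\beta^2\big),$$
*the agent can compute a score in $[\bar g_a-\beta,\bar g_a]$ for every $a\in B$, except with negligible probability.*

*Proof.* Condition on a delay sequence with $C_t\le D$ throughout exploration. Let $h(R)=f(S\cup R)$ if $|R|\le4s$, and $h(R)=f(S)$ otherwise. Every value of $h$ is the mean reward of a feasible action.

Put $g_a'=\mathbb E[h(R\cup\{a\})-h(R\setminus\{a\})]$. Since $\mathbb P(|R|\ge4s)\le e^{-s}$, the difference $(1-p)g_a'-g_a$ is negligible.

*Step 1: a linear measurement.* For $A\subseteq\Omega$, form $A'$ by keeping each arm's membership in $A$ with probability $\eta$, and otherwise redrawing it with inclusion probability $p$. Let $h_\eta(A)=\mathbb Eh(A')$. The orthogonal decomposition for the $p$-biased measure [14, Ch. 8] gives
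$$h_\eta=\sum_{d\ge0}\eta^dh^{=d},\qquad h^{=1}(A)=\sum_ag_a'(\mathbf 1_A(a)-p),\qquad\sum_d\|h^{=d}\|_2^2\le1.$$

Let $m=\lceil C\ell\rceil$ and $\eta_i=(1-\cos(i\pi/m))/4\in[0,1/2]$ for $0\le i\le m$. Let $c_i$ be the derivative at $0$ of the $i$-th Lagrange basis polynomial for these nodes. Then $\sum_ic_i\eta_i^d=\mathbf 1\{d=1\}$ for $0\le d\le m$. The $c_i$ alternate in sign, so interpolating the Chebyshev polynomial $T_m(1-4\eta)$ gives $\sum_i|c_i|=4m^2$. Consequently,
$$\Big\|\sum_ic_ih_{\eta_i}-h^{=1}\Big\|_2\le4m^22^{-m}.$$

Draw $\xi\in\{\pm1\}^B$ uniformly and let $A^\pm=\{a\in B:\xi_a=\pm1\}$. Averaging over $B$, each of these two sets has the $p$-biased law. Hence
$$\Lambda(\xi):=\sum_ic_i\big(h_{\eta_i}(A^+)-h_{\eta_i}(A^-)\big)=\langle g',\xi\rangle+\mathrm{rem},$$
where $\mathbb E\,\mathrm{rem}^2$ is negligible. By Markov's inequality, outside a negligible event, $\mathbb E[\mathrm{rem}^2\mid B]$ and all realized remainders are negligible.

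*Step 2: random order.* The quantity $\Lambda(\xi)$ combines the mean rewards of $N=2m+2$ distributions, with coefficients that sum to zero. Play one block of length $L$ for each, in uniformly random order. Let $Y$ be the same combination of the average observations, and $Y^0$ that of the average rewards. Then
$$|Y-Y^0|\le8m^2D/L.\tag{7}$$

Let $w_{ij}$ be the average, over rounds $t$ in the $j$-th block, of the mass that $\Delta_t$ sends into the $i$-th block. Then $\sum_{i\ne j}w_{ij}\le1-w_{jj}\le D/L$.

Given the past and $\xi$, the coefficient in each position has mean zero. So rewards from earlier measurements contribute nothing to the conditional mean of $Y$. The coefficient in position $i$ times the mean reward in position $j$ has expectation $\Lambda/N$ if $i=j$, and $-\Lambda/(N(N-1))$ otherwise. Therefore
$$\mathbb E[Y-Y^0\mid\text{past},\xi]=-\rho\,\Lambda(\xi),\tag{8}$$
where
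$$\rho=\frac1N\sum_j(1-w_{jj})+\frac1{N(N-1)}\sum_{i\ne j}w_{ij}\in[0,2D/L]$$
does not depend on $\xi$.

*Step 3: averaging.* Make $M=\lceil Cs\ell\rceil$ such measurements with fresh signs, and set
$$\mathbf z=\frac1M\sum\xi\,\big(Y-\langle g',\xi\rangle\big).$$
Let $\mathbf b$ be the average of the vectors $\mathbb E[\xi(Y-Y^0)\mid\text{past}]$, where the past includes $B$. Bessel's inequality with (7) gives the first bound below, and (8) gives the second:
$$\|\mathbf b\|_2\le8m^2D/L,\qquad|\mathbf b_a|\le(2D/L)|g_a'|+\text{negligible}.$$

Apply Azuma's inequality to the centered terms $\xi_a(Y-Y^0)$. Apply Freedman's inequality, round by round, to the terms $\xi_a(Y^0-\Lambda)$, using the variance bound $v\le24u$. Except with negligible probability,
$$\|\mathbf z-\mathbf b\|_\infty\le\zeta:=\tilde O\Big(\frac D{L\sqrt M}+\sqrt{\frac u{LM}}+\frac1{LM}\Big).$$

*Step 4: removing interference between arms.* We have $|B|\le4s$ except with negligible probability. Start from $\hat g=0\in\mathbb R^B$ and repeat, with fresh measurements,
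$$\hat g\leftarrow\hat g+\frac1M\sum\xi\,\big(Y-\langle\hat g,\xi\rangle\big).$$
The error $\mathbf d=\hat g-g'$ on $B$ becomes
$$\Big(\mathrm{Id}-\frac1M\sum\xi\xi^{\top}\Big)\mathbf d+\mathbf z.$$
By Hoeffding's inequality, each coordinate of the first term is at most $\|\mathbf d\|_2/(4\sqrt s)$ in absolute value, except with negligible probability. So the new error has norm at most $\|\mathbf d\|_2/2+2\sqrt s\,\zeta+8m^2D/L$.

After $O(\ell)$ iterations, $\|\mathbf d\|_2\le4\sqrt s\,\zeta+16m^2D/L$ up to a negligible term. One more iteration gives
$$|\hat g_a-g_a'|\le2\zeta+\frac{4m^2D}{L\sqrt s}+\frac{2D}L|g_a'|+\text{negligible}.$$

Take $L=\big\lceil\ell^C\big(\nu/(\beta\sqrt s)+u/(s\beta^2)\big)\big\rceil$. Then $(1-p)\hat g_a$ is within $\beta(1+kg_a)/20$ of $g_a$. Its minimum with $7/k$ is therefore within $\beta/2$ of $\bar g_a$, and subtracting $\beta/2$ gives the score. We used $\tilde O(s)$ blocks of length $L$. ∎

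**Lemma 7 (Multi-Precision Greedy).** *Let $\tilde v=\max_{|S|\le k}\tilde f(S)$ and $u\le\tilde v$. Suppose that all scores lie in their prescribed intervals, and that each level is scored before the later pools are drawn. Then the output of MPG$(u)$ satisfies*
$$\mathbb E\tilde f(S)\ge\Big(1-\frac1e+\frac1{10k}-\frac{9s}k\Big)\tilde v.$$

*Proof.* Fix an optimal set $O$ for $\tilde f$ with $|O|=k$. Condition on the history before step $r$. Put $\Gamma=\tilde v-\tilde f(S)\ge0$ and $m=|S\cap O|$.

Let $\lambda\ge0$ be the winning score and $y\ge\lambda$ the gain in $\tilde f$. Both are zero if nothing is added. Let $\pi_o$ be the probability that $o$ is added, and let $I$ indicate that an arm of $O\setminus S$ is added.

*Step 1: a missed arm could have won.* For $o\in O\setminus S$ and each $j$, we claim
$$\pi_o\ge q_j\,\mathbb P(\bar g_o>\lambda+2\beta_j).\tag{9}$$
Let $Z$ be the maximum of $0$, the scores at levels below $j$, and the values $\bar g_a$ over $a\in P_{j'}$ with $j'\ge j$ and $(a,j')\ne(o,j)$. Then $Z$ is independent of the event $\{o\in P_j\}$, and $Z\le\lambda+\beta_j$.

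The event in (9) implies that $o\notin P_j$ and $\bar g_o>Z+\beta_j$. If instead $o\in P_j$ and $\bar g_o>Z+\beta_j$, then $o$ wins. The odds condition on $P_j$ proves (9).

*Step 2: one greedy step.* Let $\mu$ be a median of $\lambda$. Put $\theta=\min\{\lambda,\mu,4\Gamma/k\}$ and $z=y-\theta\ge0$. We claim
$$\Big(1+\frac mk\Big)\Gamma\le k\,\mathbb E\theta+\frac k4\,\mathbb Ez+4k\beta_J+\frac{r\tilde v}{1000k}\,\mathbb EI.\tag{10}$$
If $\mu\ge4\Gamma/k$, then $k\,\mathbb E\theta\ge2\Gamma$ and (10) holds.

Otherwise $\theta=\min\{\lambda,\mu\}$ and $\theta+2\beta_j<7/k$. Therefore
$$\mathbb P(g_o>\theta+2\beta_j)\le2\,\mathbb P(\bar g_o>\lambda+2\beta_j)\le2\pi_o/q_j.\tag{11}$$
Indeed, the two events coincide if $\bar g_o-2\beta_j\le\mu$, and otherwise the second has probability at least $1/2$.

Splitting the range of $g_o-\theta$ dyadically gives
$$g_o\le\theta+2\beta_J+\sum_{j=1}^J2\beta_j\mathbf 1\{g_o>\theta+2\beta_j\}+\mu\mathbf 1\{g_o>\theta+2\beta_0\}+(g_o-\mu-2\beta_0)_+.$$
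By (11), the indicator terms have total expectation at most $(4J+8)\pi_o\,r\tilde v/(Kk)$.

If the last term is positive, then (11) gives $\pi_o\ge q_0/2\ge8/k$. Also $\mathbb Ez\ge\sum_o\pi_o(g_o-\mu)_+$. So the last terms sum over $o$ to at most $(k/8)\,\mathbb Ez$. Submodularity gives $\Gamma\le\sum_{o\in O\setminus S}g_o$, and hence
$$\Gamma\le(k-m)\,\mathbb E\theta+\frac k8\,\mathbb Ez+2k\beta_J+\frac{r\tilde v}{2000k}\,\mathbb EI.$$
Multiplying by $1+m/k\le2$ proves (10).

*Step 3: summing the steps.* Index these quantities by $r$, so that $\Gamma_{r-1}=\Gamma_r-\theta_r-z_r$. By (10),
$$\mathbb E\Gamma_{r-1}\le\mathbb E\Big[\Big(1-\frac1k\Big)\Gamma_r-\frac{m_r\Gamma_r}{k^2}-\frac34z_r+4\beta_J+\frac{r\tilde vI_r}{1000k^2}\Big].$$
Regard the steps $r\le4s$ as adding nothing. For them the inequality holds with an extra term $2\tilde v/k$.

Let $Q=\tilde f(\emptyset)+\sum_rz_r$. Unroll the recursion with the weights $(1-1/k)^{r-1}\in[1/e,1]$. Using $\Gamma_k=\tilde v-\tilde f(\emptyset)$ and $(1-1/k)^k\ge3/(4e)$, we get
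$$\mathbb E\Gamma_0\le\Big(1-\frac1k\Big)^k\tilde v-\frac1e\,\mathbb E\Big[\sum_r\frac{m_r\Gamma_r}{k^2}+\frac34Q\Big]+\frac{\tilde v}{1000k^2}\,\mathbb E\sum_rrI_r+4k\beta_J+\frac{8s\tilde v}k.$$

Since $\theta_r\le4\Gamma_r/k$ and $k\ge8$, every gap satisfies $\Gamma_r\ge(1-4/k)^k\tilde v-Q\ge\tilde v/256-Q$. Also
$$\sum_rm_r=\sum_r(r-1)I_r\le k^2/2.$$
The bracket is therefore at least $\frac{\tilde v}{256k^2}\sum_r(r-1)I_r$. As $256e<1000$, it cancels the following term up to $\tilde v/(1000k)$.

Finally, $(1-1/k)^k\le1/e-1/(6k)$ and $4k\beta_J\le(1+s)\tilde v/(25k)$. These bounds give the claim. ∎

## Appendix F. Proofs of Theorems 2–4

We take either $s=0$ or $C\ell\le s\le k/100$.

**Pools and scores.** If $s=0$, include each arm in $P_j$ with probability $q_j/(1+q_j)$. Score it by estimating $f(S\cup\{a\})$ and $f(S)$ within $\beta_j/4$, using Lemma 5.

If $s>0$, let $P_j$ be the union of $N_j=\lceil q_j/(2p)\rceil$ independent groups, each scored by Lemma 6. An arm that appears in several groups keeps its first score. The inclusion odds are $(1-2p)^{-N_j}-1\ge q_j$.

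Since $n\ge k^2$, we have $nq_j\ge\max\{s,1\}$. So, outside a negligible event, a level has $\tilde O(nq_j)$ arms in the first case and $O(nq_j/s)$ groups in the second. Sum the costs over $j$ and $r$, using $2^J\le200k/\max\{s,1\}$. One call of MPG$(u)$ then uses $\tilde O(n)$ blocks, of total length
$$\tilde O\Big(nk\nu+\frac{nk^3}u\Big)\ \text{ if }s=0,\qquad\tilde O\Big(\frac1u\Big(\frac{nk\nu}{\sqrt s}+\frac{nk^3}{s^2}\Big)\Big)\ \text{ if }s>0.\tag{12}$$

**Finding the scale.** Let $\phi(S)\le v$ be the mean reward of playing $S$ padded. It differs negligibly from $\tilde f(S)$.

For $u=1,\frac12,\frac14,\dots$, call MPG$(u)$ up to $\lceil C\ell\rceil$ times. After each call, estimate $\phi$ of the output within $u$ by Lemma 5. Stop at the first estimate that is at least $2u$. Then call MPG$(u)$ once more and commit to its output $\hat S$.

In the analysis, replace any score or estimate outside its promised interval by the exact value. While $u\ge v/24$, this changes the run only on a negligible event, and it makes Lemma 7 applicable.

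For $u\le v\le\tilde v$, Lemma 7 gives $\mathbb E\phi\ge v/2$. So each call has $\phi\ge v/4$ with conditional probability at least $1/3$. Except with negligible probability, the search therefore stops no later than the scale in $(v/24,v/12]$. When it stops, $u\le\phi\le v$. Thus Lemma 7 applies to the final call, and the length of exploration is at most a number $T_0$ given by (12) with $u=v$.

**Regret.** A round after the commitment has conditional expected regret $(1-1/e)v-\phi(\hat S)$. The regret of an exploration round exceeds this by at most $v$. Hence
$$\mathbb E(\mathcal R)\le vT_0+vT\Big(\frac{9s}k-\frac1{10k}\Big)+1.\tag{13}$$

*Proof of Theorem 2.* Put
$$\epsilon=(nk/T)^{1/3}+(n^2k\nu^2/T^2)^{1/3}.$$
The claimed bound is $\tilde O(\epsilon T)$, which is trivial if $\epsilon>1/200$. Both $nk/\epsilon^2$ and $n\nu\sqrt{k/\epsilon}$ are at most $\epsilon T$.

If $\epsilon k\ge C\ell$, take $s=\lceil\epsilon k\rceil$. Then (12) and (13) give $\tilde O(\epsilon T)$. Otherwise take $s=0$. The regret is then $\tilde O(nk\nu+nk^3)$, and
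$$nk\nu+nk^3\le\big(\sqrt{\epsilon k}+(\epsilon k)^2\big)\epsilon T=\tilde O(\epsilon T).\qquad∎$$

*Proof of Theorem 3.* Take $s=0$ and tune the algorithm for a delay parameter $\nu_0\ge\nu$. For an absolute constant $C_1$, (12) and (13) give
$$\mathbb E(\mathcal R)\le\tilde O(nk^3)+v\Big(\ell^{C_1}nk\nu_0-\frac T{10k}\Big).$$
The choice $\nu_0=T/(10\ell^{C_1}nk^2)$ does not involve $\nu$ and makes the second term zero. It satisfies $\nu_0\ge\nu$ under the hypothesis of the theorem. ∎

*Proof of Theorem 4.* The algorithm uses its observations only through block totals, and it explores with $\tilde O(n)$ blocks. After each block, play $\emptyset$ for $d$ rounds. Those rounds produce zero reward, since $f(\emptyset)=0$.

Whatever the adversary does, the observations during the block and its $d$ trailing rounds therefore sum to exactly the block's reward. We can thus run the algorithm as if there were no delay, with parameter $\nu=1$, while $T_0$ in (13) grows by $\tilde O(nd)$. Choosing $s$ as in Theorem 2 gives the first term of the minimum, because $n\le T$. Choosing $s=0$ gives the second. ∎
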